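# Real-Resource Strategies for Costly, Interruptible Methods: The Price of Never Resuming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies deliberation that must be paid for, is subject to a hard resource limit, and uses methods that can be monitored, suspended and resumed. An optimal strategy may keep many runs alive, and its dynamic program has exponentially many states. The best *restart strategy*, which never resumes a run, is computable in pseudopolynomial time. We determine how much extra resource it needs to do as well. To come within $\eta V$ of the optimal expected total cost, where $V$ is the cost of acting without deliberation, a factor $\Theta((\log\log 1/\eta)^2)$ is sufficient and, in the worst case, necessary. To lose nothing, the factor is $\Theta(\log^2N)$, where $N$ is the size of the problem. Unless FPT = W[1], no polynomial-time algorithm of any kind matches the optimum with a factor $(\log N)^{o(1)}$.

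## 1 Introduction

This paper is concerned with controlling deliberation when every computation step has a price and the number of steps is limited. Einav and Fehling [1] call a strategy *computationally-optimal* if it minimizes expected deliberation cost plus execution cost within the resource limit. They construct such strategies by dynamic programming for independent, repeatable methods that cannot be interrupted. Interruptible methods are left as an open problem.

Interruption changes the problem, because the state of deliberation now includes every suspended run. The dynamic program becomes small again if a run may be stopped but never resumed. Without a resource limit, this restriction is known to be harmless when the goal is least expected time to success [2, 4]. Under a limit it can raise the expected cost by an arbitrarily large factor.

Our goal is to find how much resource compensates for the restriction. Let $OPT(T)$ be the optimal expected total cost with $T$ steps, and $RST(T)$ the optimum over restart strategies. Extra steps are charged at full price, so simply repeating a good strategy does not preserve its cost. Our main result is that, for arbitrary finite-state methods,

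$$RST(\sigma T)\le OPT(T)+\eta V\qquad\text{with}\qquad \sigma=O\big((\log\log 1/\eta)^2\big),$$

and that this order is best possible. The factor does not depend on $T$ or on the methods. The closest earlier results treat the selection of one of several observed values, where the corresponding factor is $\Theta(\log\log1/\eta)$ [11, 12]. The square arises from work that has been paid for and is wasted if its run is abandoned.

Section 2 gives an example and Section 3 states the problem. Sections 4 through 6 develop successively stronger guarantees: a constant factor in cost, an arbitrarily small loss, and no loss. Section 7 reviews related work, and Section 8 gives a summary and open problems.

## 2 Motivating Example

Suppose that a chip layout must go to fabrication in a week. Several randomized layout programs can be run on a rented machine. Each run reports its progress and offers choices, such as a slow, reliable finishing pass or a quick, risky one. The designer pays for machine time and for the defects of the layout finally used. An old, expensive layout is always available.

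With little time left, it may be best to suspend a run that can surely be finished, try a more ambitious one, and come back only if that fails. Planning for all such combinations is impractical. A designer who keeps one run at a time can plan exactly, but pays for whatever he throws away. How much earlier must he start in order to pay no more, on average, than the ideal planner?

## 3 Problem Statement

The methods are described by a finite set of states with a start state $o$. Each state has a finite, possibly empty, set of actions. The actions at $o$ are the first steps of the methods. An action $a$ consumes one unit of resource, has expected deliberation cost $d(a)\ge0$, and leads to a random next state, which is observed. A computation of random duration is represented by a chain of steps.

Each state $x$ offers a solution with execution cost $c(x)\in[0,V]$. Here $V=c(o)>0$ is the alternative cost. A state with nothing to offer also has $c(x)=V$.

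**Assumption 1** *Any number of runs may be started at $o$. Given the entire past, the distribution of the outcome of a step depends only on the state and action of the run being advanced.*

For the history $h$ of one run, $|h|$ is its number of steps, $d(h)$ its deliberation cost, and $c(h)$ the least execution cost among its states.

**Definition 3.1** *A strategy repeatedly starts a run, advances an existing run, or halts. Its total cost is its deliberation cost plus the least execution cost seen ($V$ if it takes no step). It is a restart strategy if it advances only the most recently started run. $OPT(t)$ and $RST(t)$ are the least expected total costs of strategies, and of restart strategies, that never take more than $t$ steps.*

Both minima are attained by deterministic strategies, and $OPT(t)\le RST(t)$. We fix an integer resource limit $T\ge1$. Logarithms are to base 2.

**Definition 3.2** *A rule is a deterministic plan for a single run. It takes between $1$ and $T$ steps, and then accepts or rejects the run.*

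## 4 Strategies within a Constant Factor of the Optimal Cost

### 4.1 Computing and Bounding the Optimal Restart Strategy

Let $C^t(x,c)$ be the optimal remaining cost of a restart strategy with $t$ steps left, current state $x$, and best execution cost $c$. Then $C^0(x,c)=c$, and

$$C^t(x,c)=\min\Big\{c,\ \min_a\big[d(a)+E\,C^{t-1}(x',\min\{c,c(x')\})\big]\Big\},\tag{1}$$

where $a$ ranges over the actions at $x$ and at $o$, and $x'$ is the outcome of $a$. We have $RST(t)=C^t(o,V)$. The strategies constructed below serve only to bound this value. The algorithm is always (1).

To compare single runs with interleaved runs we use the following lemma.

**Lemma 4.1** *Let $\psi\ge0$ be a function on histories of length $1,\dots,T$, and suppose that $E\psi(h)>1$ for the final history $h$ of every rule. For any deterministic strategy with at most $T$ steps there are nonnegative processes $Y_1,\dots,Y_T$, all starting at $1$, such that:*

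*(a) a step of the $i$-th run changes only $Y_i$;*

*(b) the conditional expected change is nonnegative, and is positive at the first step of the run;*

*(c) $Y_i\le\psi(h_i)$ whenever the $i$-th run has nonempty history $h_i$.*

**Proof:** For nonempty $h$ define, by backward induction, $\phi(h)=\min\{\psi(h),\min_aE\phi(h')\}$. Here $h'$ is the extension of $h$ by action $a$, and the second term is omitted if $|h|=T$. A first action followed by the minimizing choices is a rule, so every first action gives $E\phi(h')>1$. Put $\phi=1$ on the empty history, and $Y_i=\phi(h_i)$. ∎

Only one factor moves at each step, so $\prod_iY_i$ is a submartingale.

**Lemma 4.2** *Let $m>0$, $OPT(T)\le m$, $em<B<V$, and $z=(B/em)^{1/T}$. Some rule satisfies*

$$E\big[d(h)+c(h)\mathbf 1_{\rm accept}+Bz^{|h|}\mathbf 1_{\rm reject}\big]\le B.$$

**Proof:** Scale all costs so that $B=1$. If there is no such rule, Lemma 4.1 applies to

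$$\psi(h)=d(h)+\min\{c(h),z^{|h|}\}\le z^{|h|}e^{d(h)}.$$

Take an optimal deterministic strategy, and let $Z$ be its total cost. It takes a first step, since $m<V$, and that step costs at most $m<1$. Let $\Pi$ be the value of $\prod_iY_i$ when the strategy halts or is first about to exceed deliberation cost $1$. By (b), $E\Pi>1$. By (c), $\Pi\le ez^T$.

If $Z\ge1$, this gives $\Pi\le ez^TZ$. If $Z<1$, then $\Pi$ is evaluated at halting, and the run supplying the executed solution has $\psi\le Z$. The other factors multiply to at most $ez^T$, so again $\Pi\le ez^TZ$. Hence $E\Pi\le ez^Tm=1$, a contradiction. ∎

**Theorem 4.1** *For every $\sigma>1$, with $\beta=2^{1-\sigma}$,*

$$RST(\sigma T)\le\big(e\cdot OPT(T)\big)^{1-\beta}\,V^{\beta}.$$

**Proof:** Take $m>OPT(T)$. It suffices to prove the bound with $m$ in place of $OPT(T)$. It is trivial if $em\ge V$. Otherwise put

$$g(t)=em\,(V/em)^{\beta2^{t/T}},$$

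so that $g(t)<V$ exactly when $t<(\sigma-1)T$. While the number $t$ of steps used is in this range, apply the rule of Lemma 4.2 with $B=g(t)$. Halt on acceptance, or when $t$ leaves the range. At most $\sigma T$ steps are used.

Since $2^s\le1+s$ on $[0,1]$, we have $g(t+|h|)\le Bz^{|h|}$. Backward induction shows that the expected remaining cost at time $t$, between runs, is at most $g(t)$. The required bound is $g(0)$. ∎

In particular, if $0<OPT(T)\le V/4$, the factor $\sigma=1+\log\log(V/OPT(T))$ gives cost at most $2e\cdot OPT(T)$. The exponent $\beta$ is exact in the limit as $\sigma$ rises to an integer:

**Theorem 4.2** *Let $k\ge1$ be an integer and $1\le\sigma<k+1$. There are $T$ and $q>0$, and problems with arbitrarily large $V$, for which $OPT(T)\le1$ and $RST(\sigma T)\ge qV^{2^{-k}}$.*

**Proof:** Choose $T$ with $\sigma T<(k+1)(T-3)$. For $Q\ge2$ let $y_j=Q^{2^j}$ and $V=y_k$. There is one method. Its free first step reveals a uniform type $j\in\{0,\dots,k\}$. The run then ends in one of two ways:

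- *Buy* takes one step, costs $y_j$, and gives a solution of cost $0$.
- *Try* takes $T-3$ free steps, and gives a solution of cost $0$ except with probability $1/y_j$.

Start two runs, try the one of larger type, and on failure buy with the other. This shows $OPT(T)\le1$.

A deterministic restart strategy with $\sigma T$ steps completes at most $k$ tries. Follow the play in which all tries fail and each new type equals the number of failures so far, until the strategy buys or halts. If $j$ tries have failed by then, the cost is at least $y_j$. The probability of this play is at least $q\prod_{i<j}y_i^{-1}=qQ/y_j$, where $q=(k+1)^{-\sigma T}$. The expected cost is therefore at least $qQ$. ∎

### 4.2 Numerical Example

Take the method above with $y_0=10$, $y_1=V=100$, and tries of three steps. The two-run strategy uses six steps and has expected cost $0.55$. Recursion (1) gives:

| $t$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
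|---|---|---|---|---|---|---|---|
| $RST(t)$ | 55 | 32.5 | 5.5 | 3.25 | 1.9 | 1.1125 | 0.3025 |

With six steps, the best restart strategy is more than three times as expensive as the two-run strategy. With eight it is cheaper.

## 5 Strategies with Arbitrarily Small Loss

We now prove the main result. We first subtract the unavoidable part of the cost, leaving a nonnegative *regret*. We then prove a counterpart of Lemma 4.2 for regret. The new difficulty is that rejecting a run itself incurs regret.

### 5.1 From Cost to Regret

Assume that $o$ has an action. For a rule $\pi$, let $p_\pi$ be its acceptance probability and $t_\pi$ its expected length, and let $k_\pi=E[d(h)+c(h)\mathbf 1_{\rm accept}]$. Consider the finite linear program

$$\min\sum_\pi w_\pi k_\pi\quad\text{subject to}\quad\sum_\pi w_\pi p_\pi=1,\quad\sum_\pi w_\pi t_\pi\le2T,\quad w\ge0.$$

It is feasible, since a rule may accept after one step, and its value is nonnegative. Fix an optimal $w$. Duality gives $\gamma\ge0$ and $y\ge2\gamma T$ such that

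$$k_\pi+\gamma t_\pi-yp_\pi\ge0\quad\text{for all }\pi,\tag{2}$$

with equality when $w_\pi>0$. Moreover, $\sum w_\pi t_\pi=2T$ if $\gamma>0$.

Define the value of holding a run by $u=0$ on the empty history, and otherwise by

$$u(h)=\max\Big\{0,\ y-c(h),\ \max_a\big[Eu(h')-d(a)-\gamma\big]\Big\},$$

omitting the last term if $|h|=T$.

**Definition 5.1** *At history $h$, action $a$ has regret $d(a)+\gamma+u(h)-Eu(h')$. Accepting the run has regret $c(h)-y+u(h)$, and rejecting it has regret $u(h)$.*

**Lemma 5.1** *All regrets are nonnegative, and the expected regret of a rule is the left side of (2). Suppose that a strategy takes a bounded number $\tau$ of steps, at most $T$ in each run, accepts one nonempty run $h^*$, and rejects the others. If $D$ is its deliberation cost and $R$ its total regret, then*

$$E[D+c(h^*)]=y-\gamma E\tau+ER.\tag{3}$$

**Proof:** At nonempty histories, nonnegativity follows from the definition of $u$. The regret of a first action is the left side of (2) for the rule that takes this action and then follows the maximizers in $u$. So it too is nonnegative.

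A step changes the sum of $u$ over all runs, in conditional expectation, by $d(a)+\gamma$ minus the regret of the step. Hence the step regrets plus the final sum of $u$ have expectation $E[D+\gamma\tau]$. Adding $c(h^*)-y$ gives $R$, which proves (3). For a single rule the same calculation applies, with the last term added only on acceptance. ∎

### 5.2 Constructing the Strategy

**Lemma 5.2** *Suppose that a deterministic strategy $S$ with at most $T$ steps accepts exactly one nonempty run and has $ER\le\rho$, where $\rho>0$. Let $J\ge2$ be an integer, $K=2^{2^J}$, $z=K^{1/(4T)}$, and $B\ge\rho K^{5J}$. Then some rule satisfies*

$$E\big[\text{regret}+Bz^{|h|}\mathbf 1_{\rm reject}\big]\le B.$$

**Proof:** Scale regrets so that $B=1$, and suppose that there is no such rule. Let $\psi(h)$ be the smaller of two numbers: the total regret of $h$ if accepted, and $z^{|h|}$ plus its total regret if rejected. Apply Lemma 4.1 to $S$.

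Let $\tau_i$ and $R_i$ be the final length and regret of run $i$, both zero if it is never started. When $S$ halts,

$$Y_i\le z^{\tau_i}+R_i\ \text{ for all }i,\qquad Y_{i^*}\le R\ \text{ for the accepted run }i^*.\tag{4}$$

Let $W$ be the conditional expectation of $R$ given the play so far. It is a martingale that starts at no more than $K^{-5J}$ and ends at $R$.

A *group* is a set $G$ of run indices. Put

$$Y_G=1+\sum_{i\in G}(Y_i-1)^+.$$

This is a submartingale and is at least $1$. The same is true of the product of the $Y_G$ over a fixed family of disjoint groups, which we call the *product of the family*. Write $\tau_G$ and $R_G$ for sums over $G$. By (4) and the superadditivity of $z^t-1$, at halting we have $Y_G\le z^{\tau_G}+R_G\le z^{\tau_G}e^{R_G}$. Since $z^T\le K/8$, it follows that:

(i) At all times, $Y_G\le z^T+W$.

(ii) At halting, if $W\le1$, every family has product at most $ez^T\le K/2$.

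(iii) If a step takes the product of a family from below $K^2$ to a value $\Pi$, and afterwards $W\ge\delta$ for some $\delta\in(0,1]$, then $\Pi\le K^3W/\delta$.

For (iii), the unchanged factors multiply to less than $K^2$, and by (i) the changed factor is at most $z^T+W\le KW/\delta$.

*Step 1: whenever a family of at most $2^j$ groups has product at least $K$, we have $W\ge K^{-3j}$.*

For $j=0$ this follows from (i). For $j\ge1$, let $\delta=K^{-3(j-1)}$ and fix the family. Whenever its product $\Pi$ is at least $K^2$, its largest $2^{j-1}$ factors (or all of them, if there are fewer) multiply to at least $K$. By induction, $W\ge\delta$ at such a time.

If $\Pi\ge K^2$ now, we are done. Otherwise continue until $\Pi\ge K^2$ or $S$ halts. In the first case (iii) applies. If $S$ halts with $\Pi<K^2$, then either $W\le1$ and (ii) applies, or $\Pi\le K^2W$. In all cases,

$$\Pi\le K/2+K^3W/\delta$$

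at the stopping time. Taking conditional expectations gives $K\le K/2+K^3W/\delta$ at the present time. Thus $W\ge\delta/(2K^2)\ge K^{-3j}$.

*Step 2: whenever $\hat\Pi=\prod_i\max\{Y_i,1\}$ is at least $K^2$, we have $W\ge K^{-3J}$.*

Start with singleton groups, and repeatedly merge two groups that both have $Y_G<2$. At the end at most one group has $Y_G<2$, and every merged group has $Y_G<3$. Since $(1+s)^2\ge e^s$ on $[0,2]$, every group satisfies

$$Y_G^2\ge\prod_{i\in G}\max\{Y_i,1\}.$$

So the family has product at least $K$. If it has more than $2^J$ groups, keep $2^J$ of them with $Y_G\ge2$. Their product is still at least $K$, and Step 1 applies.

*Step 3.* Follow $S$ from the start until $\hat\Pi\ge K^2$ or $S$ halts. In the first case, Step 2 and (iii), applied to the singleton groups, give $\prod_iY_i\le\hat\Pi\le K^{3J+3}W$. If $S$ halts with $\hat\Pi<K^2$, then (4) gives $\prod_iY_i\le Y_{i^*}\hat\Pi\le K^2W$. Since $\prod_iY_i$ is a submartingale starting at $1$,

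$$1\le K^{3J+3}K^{-5J}<1,$$

a contradiction. ∎

**Theorem 5.1** *If $0<\eta\le1/4$ and $\sigma\ge20(\log\log(1/\eta)+4)^2$, then every problem satisfies*

$$RST(\sigma T)\le OPT(T)+\eta V.$$

**Proof:** Let $S$ be an optimal deterministic strategy with at most $T$ steps. If it takes no step, there is nothing to prove. Otherwise let it accept a run with least $c(h)$. Let $\rho_0$ be its expected regret, and put $\rho=\rho_0+\eta V$. By (3),

$$OPT(T)\ge y-\gamma T+\rho_0.\tag{5}$$

The *fallback rule* takes the first action of $S$ and accepts. That action costs at most $V$, so the expected regret of the rule is at most $2V+\gamma-y\le2V$. Consider the following restart strategy, which halts as soon as a rule accepts.

> **Strategy 5.1.**
>
> **Phase 1.** Perform 40 epochs. In each, apply rules drawn independently with probabilities proportional to $w_\pi$, until the epoch has used at least $4T$ steps.
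>
> **Phase 2.** Set $B=2^{40}\rho$. While $B<2V$, let $J$ be the largest integer with $5J2^J\le\log(B/\rho)$, apply the rule of Lemma 5.2, and replace $B$ by $Bz^{|h|}$.
>
> **Phase 3.** Apply the fallback rule.

Note that $J\ge2$ throughout Phase 2.

*Resource.* Phase 1 uses at most $200T$ steps. Put $\Lambda=\log\log(1/\eta)$. In Phase 2 we have $\log(B/\rho)<\log(2/\eta)$, so $J\le\Lambda$. A rejected run with index $J$ raises $\log B$ by $2^{J-2}/T$ per step, and this index is used only while $\log(B/\rho)<10(J+1)2^J$. Including its last run, index $J$ therefore uses at most $(40(J+1)+1)T$ steps. The total for all phases is at most $(20\Lambda^2+61\Lambda+201)T\le\sigma T$.

*Regret.* Suppose that the rules of Phase 1 were repeated until acceptance. By Wald's identity, the expected number of steps would be $\mu=\sum w_\pi t_\pi\le2T$. By Markov's inequality, an epoch ends without acceptance with conditional probability at most $1/2$. So Phase 2 is reached with probability $f\le2^{-40}$.

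Phase 1 has zero regret, by equality in (2). By Lemma 5.2 and backward induction, the expected remaining regret between runs of Phase 2 is at most the current $B$. Hence $ER\le f2^{40}\rho\le\rho$.

*Cost.* The repeated process starts afresh after each rejection, so Phase 1 uses $(1-f)\mu$ steps in expectation. If $\gamma>0$, this is at least $T$. Thus $\gamma E\tau\ge\gamma T$ in every case. By (3) and (5), the expected total cost is at most

$$y-\gamma T+\rho\le OPT(T)+\eta V.\qquad∎$$

### 5.3 The Square Is Necessary

**Theorem 5.2** *For every sufficiently large integer $L$ there are a problem with one method and execution costs $0$, $1$ and $V=2$, a limit $T$, and an $\eta$ with $\log\log(1/\eta)=3L+O(\log L)$, such that*

$$RST(\sigma T)>OPT(T)+\eta V\qquad\text{for all }\sigma<L^2/448.$$

**Proof:** Let $M=2^{2L+3}$ and $T=28LM$. For types $i=0,\dots,L-1$ put

$$x_i=2^iL^4,\qquad\eta=2^{-3Mx_{L-1}},\qquad\varepsilon_i=\eta2^{Mx_i}.$$

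The first step of the method picks a uniform type $i$. With probability $1-2^{-x_i}$ the run ends with a solution of cost $1$. Otherwise it becomes a *ticket* of type $i$, value $\varepsilon_i$, and height $0$. The step costs $\frac1L\sum_i2^{-x_i}\varepsilon_i$, which is the expected ticket value issued.

*Drawing* a ticket ends its run. It gives a solution of cost $0$ with probability $\varepsilon_i$, and nothing otherwise. A ticket of height $k$ offers three choices:

- *Redeem:* take $2^kL^2$ free steps, the last of which draws the ticket.
- *Gamble*, if $k<2L$: take one free step. With probability $2^{-2^kx_i}$ the gamble is lost and the height becomes $k+1$. Otherwise the ticket is drawn at once.
- *Buy:* take one step of cost $\varepsilon_i$. The run ends with a solution of cost $1$, and the ticket is never drawn.

Let $X$ be the number of solutions of cost $0$ found. Let $R$ now denote the payments for buying, plus the values of undrawn tickets, plus $1$ if no solution is found. The execution cost equals $1-X+(X-1)^++\mathbf 1_{\text{no solution}}$, and $EX$ is the expected value of the drawn tickets. So every strategy has expected total cost

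$$1+ER+E(X-1)^+.\tag{6}$$

The *surprise* $b$ of a play is the sum of $x_i$ over tickets issued and of $2^kx_i$ over gambles lost. A ticket of height $k$ has contributed $2^kx_i$ in all. A play with surprise $b$ has probability at most $2^{-b}$.

*A strategy that resumes.* Call type $i$ *cheap* once $b\ge Mx_i$, so that $\varepsilon_i\le\eta2^b$. Start $M$ runs. If all become tickets, the least type among them is cheap; buy with a ticket of that type.

Then repeat the following. Let $i_0$ be the least type that is not cheap, and let $s_i$ be the sum of $2^k$ over the outstanding tickets of type $i$. If some $i\ge i_0$ has

$$s_i>\frac{6M}{L}\Big(\frac34\Big)^{i-i_0},$$

call a *round* on one such type: gamble once on each of its outstanding tickets. When no type qualifies, redeem all outstanding tickets that are not cheap, and halt.

We count the rounds called on type $i$ while $i-i_0$ has a given value $g$. A round that leaves the sum $s_i$ has raised $b$ by $s_ix_i/2$. Each of these rounds except the last therefore raises $b$ by more than $(3M/L)(3/2)^gx_{i_0}$. When the last is called, still $b<Mx_{i_0}$. So there are at most $1+(L/3)(2/3)^g$ of them.

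Summing over $g=0,\dots,L-1$, fewer than $2L$ rounds are called on each type. All the gambles are thus available. The number of steps is at most

$$M+1+2LM+L^2\cdot\frac{24M}{L}\le T.$$

This strategy always finds a solution and leaves only cheap tickets undrawn, so $R\le(M+1)\eta2^b$. There are at most $(L+1)^T$ plays, which gives $ER\le(M+1)(L+1)^T\eta$. Also $E(X-1)^+\le E\binom X2\le M^2\varepsilon_{L-1}^2\le\eta$. By (6),

$$OPT(T)\le1+\eta\,2^{O(ML\log L)}.\tag{7}$$

*Restart strategies.* Take a deterministic restart strategy with fewer than $t=ML^3/16=(L^2/448)T$ steps. Follow the play in which:

- each new run becomes a ticket of the least type $i$ with $b\le Mx_i/4$, where $b$ is the surprise before the run;
- each gamble is lost;
- each draw gives nothing.

Stop following when the strategy buys, abandons an undrawn ticket, or halts.

The required type always exists. Indeed, every earlier ticket has been redeemed. One of type $i$ raised $b$ by at most $2^{2L}x_i=Mx_i/8$, and used at least $L^2/x_i$ steps per unit of increase. Type $i$ is therefore entered with $b\le3Mx_i/16$, and it is left only when $b>Mx_i/4$. This takes at least $ML^2/16$ steps, so leaving all $L$ types would take at least $t$.

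Let $i$ be the type of the last ticket in the followed play, or $0$ if there is none. Then $b\le3Mx_i/8$, and $R\ge\varepsilon_i$ whatever happens afterwards. The followed play has probability at least $L^{-t}2^{-b}$. By (6), the expected total cost is at least

$$1+\eta L^{-t}2^{5Mx_i/8}\ \ge\ 1+\eta\,2^{ML^4/2}.$$

For large $L$ this exceeds (7) by more than $2\eta$. ∎

## 6 Strategies without Loss

Assume now that the data are rational. Let $N\ge2$ be the length of the input, with $T$ in unary and all other numbers in binary.

### 6.1 Matching the Optimum Exactly

**Theorem 6.1** *There are constants $C_1,C_2>0$ such that $RST(\sigma T)\le OPT(T)$ for every problem when $\sigma\ge C_1\log^2N$, and the inequality fails for arbitrarily large problems when $\sigma=C_2\log^2N$.*

**Proof:** By enlarging $C_1$ we may assume that $N$ is large. Apply Theorem 5.1 with $\eta=2^{-N^4}$ and an integer $\sigma=O(\log^2N)$, so that $\sigma\le N$. The data have a common denominator $\Delta\le2^N$, and $V\le2^N$. Both $OPT(T)$ and $RST(\sigma T)$ are integer multiples of $\Delta^{-(\sigma T+1)}$, which exceeds $\eta V$. So the error term can be dropped.

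The problem in Theorem 5.2 has size $2^{O(L)}$, which gives the second claim. ∎

### 6.2 Computational Complexity

With $D$ distinct execution costs, recursion (1) takes $O(\sigma TDN)$ arithmetic operations on numbers of polynomial length.

Say that an algorithm *matches the optimum with factor $\sigma$* if it outputs a number between $OPT(\sigma T)$ and $OPT(T)$. By Theorem 6.1, recursion (1) does so in polynomial time with factor $O(\log^2N)$, and it also supplies a strategy attaining its output. Even for algorithms that allow resumption, the exponent of $\log N$ cannot tend to zero.

**Theorem 6.2** *Let $\epsilon(N)$ be computable and decrease to $0$. Unless FPT = W[1], no polynomial-time algorithm matches the optimum with factor $(\log N)^{\epsilon(N)}$.*

**Proof:** We reduce from Multicolored Clique, which is W[1]-hard [15]. The input is a graph with $n$ vertices in $\kappa\ge3$ classes, and the question is whether some clique meets every class. We may assume that $n$ exceeds any chosen computable function of $\kappa$, since smaller inputs can be solved by enumeration. The first two steps follow Lin [16].

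*Set cover with a small universe.* Let $k=\binom\kappa2$, and take one set for each edge. For each pair of classes, the universe $U$ has an element covered by the edges between them. It also has an element $(i,j,j',t)$ for all distinct classes $i,j,j'$ and each bit position $t$. This element is covered by the $ij$-edges whose end in class $i$ has bit $t$ equal to $0$, and by the $ij'$-edges whose end in class $i$ has bit $t$ equal to $1$.

Thus $k$ sets cover $U$ exactly when they are the edges of a clique meeting every class. Also $|U|=O(\kappa^3\log n)$.

*A gap.* Let $H=\lfloor(\log n)^{1/(10k)}\rfloor$. There is an explicit family of $(H\log n)^{O(1)}$ maps from the sets to $\{1,\dots,H^2\}$ such that, for any $H$ or fewer sets, some map is injective on them [17]. Let $U'$ consist of the pairs $(f,\varphi)$, where $f$ is in this family and $\varphi:\{1,\dots,H^2\}^k\to U$. A set $F$ covers $(f,\varphi)$ if it covers $\varphi(a)$ for some tuple $a$ having $f(F)$ as an entry.

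If $F_1,\dots,F_k$ cover $U$, they cover $U'$: take $a=(f(F_1),\dots,f(F_k))$. If no $k$ sets cover $U$, then no $H$ sets cover $U'$. To see this, take $f$ injective on them, and let $\varphi(a)$ be an element missed by those whose images occur in $a$.

For large $n$ we have $\log|U'|\le s=\lceil(\log n)^{1/4}\rceil$. Take a prime $p\in(Hs,2Hs]$. Assign to each $v\in U'$ the graph $\Gamma(v)\subset\mathbb F_p^2$ of a distinct polynomial of degree below $s$. Two graphs share fewer than $s$ points, so no graph is covered by $H$ others [18].

*The deliberation problem.* Divide $\ell=H(p^2+1)$ *levels*, numbered from $0$, into $H$ consecutive blocks. A block consists of a first level followed by a copy of $\mathbb F_p^2$. Put

$$T=4\ell(k+1),\qquad T'=2\ell H,\qquad y_0=1,\qquad y_{j+1}=(\ell+2)(|U'|y_j)^{T'},\qquad V=y_\ell.$$

*Trying level $j$* is one step of cost $y_j$. It gives a solution of cost $0$, except with probability $1/y_{j+1}$, in which case the run continues. All other steps are free. Each method begins with $2\ell$ idle steps and then passes through the blocks in order:

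- Method $A$ tries the first level of the block, and this step also reveals a uniform $v\in U'$. It then tries, in order, the other levels outside $\Gamma(v)$.
- Method $B_F$, one for each set $F$, spends one step either skipping the block or choosing some $v$ covered by $F$. In the latter case it tries the levels of $\Gamma(v)$ in order.

Since $\ell=O((\log n)^{0.8})$, all numbers have $2^{O(\ell\log\ell)}=n^{o(1)}$ bits. The construction takes polynomial time, and by padding we may assume $n\le N\le n^{O(1)}$.

If $k$ sets cover $U'$, use one run for each of them and one run of $A$. Together they can try all levels in order, until one succeeds, within $T$ steps. Each level contributes at most $1$ to the expected cost, and so does the alternative. Thus $OPT(T)\le\ell+1$.

Suppose instead that no $H$ sets cover $U'$, and take a deterministic strategy with at most $T'$ steps. At most $H$ runs finish idling. Follow the play in which every try fails and elements are revealed as follows. When an element is first revealed for block $r$, it is some $v_r$ not covered by the set of any $B$-run that has finished idling. Later runs of $A$ receive the same $v_r$.

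Regard halting as trying level $\ell$. Call a try of level $j\ge1$ *premature* if level $j-1$ has not been tried. Some try is premature. Otherwise the first tries of all levels occur in increasing order. In block $r$, those of $\Gamma(v_r)$ are made by at most $H$ $B$-runs, so one of these runs chose $v_r$. It finished idling after $v_r$ was revealed and before the next block was entered. This requires $H$ distinct $B$-runs in addition to a run of $A$, which is too many.

Let the first premature try be at level $j$. All earlier tries were at levels at most $j-2$, so the play up to this point has probability at least $(|U'|y_{j-1})^{-T'}$. Its cost is at least $y_j$. Hence $OPT(T')\ge\ell+2$.

Finally, $T'/T=H/(2k+2)\ge(\log N)^{\epsilon(N)}$ once $n$ exceeds a computable function of $\kappa$. An algorithm as in the statement would distinguish the two cases, placing Multicolored Clique in FPT. ∎

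## 7 Related Work

Einav and Fehling [1] introduced the objective, the hard resource limit and the repeatable methods used here. Recursion (1) is a direct adaptation of their table. Our contribution is its comparison with all strategies that resume.

Luby, Sinclair and Zuckerman [2] show that restarts minimize the expected running time of a Las Vegas algorithm. Kautz et al. [3] and Streeter [4] allow observations during a run. Finkelstein, Markovitch and Rivlin [5] study suspension when the number of runs is limited. These results do not bound the loss in total cost under a hard limit.

The value $u$ belongs to the tradition of Gittins's and Weitzman's indices [6, 7]. The loss from abandoning a promising run appears in the analysis of Kleinberg, Waggoner and Weyl [8]. Products over runs arise in bandits with exponential utility [9]. Guha and Munagala [10] price an expected budget to obtain policies that never return to an arm, with constant-factor guarantees on reward.

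Brustle, Correa, Dütting and Verdugo [11] show that online selection from identically distributed values needs $\Theta(\log\log1/\eta)$ times as many samples to come within relative error $\eta$ of the offline maximum. Brustle et al. [12] extend this to repeated blocks of different distributions. The problem of [11] corresponds to a two-step method that reveals a price and then offers to pay it. Theorem 5.1 covers arbitrary finite-state methods, and Theorem 5.2 shows that the rate changes.

Goel, Guha and Munagala [13] and Wang, Gupta and Williams [14] minimize the least of several probed integer values in $[0,V]$, using $O(\log\log V)$ times the budget. The latter come within a factor of $4$ of the adaptive optimum. Their probes are not repeatable, which is harder in one respect, but they have no internal state and their costs do not enter the objective.

## 8 Summary and Future Work

We have shown that the optimal total cost for independent, interruptible methods can be matched by a small dynamic program if the resource limit is relaxed. For restart strategies the necessary and sufficient factor is $\Theta((\log\log1/\eta)^2)$ for loss $\eta V$, and $\Theta(\log^2N)$ for no loss. Under a standard assumption, no polynomial-time algorithm achieves $(\log N)^{o(1)}$.

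Our lower bounds use very rare events and methods that offer choices, and we have not optimized constants. It remains open whether the square is needed for methods without choices, and whether an efficient algorithm that resumes runs can reach $O(\log N)$. Dependent methods also remain to be treated.
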